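\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Long-Time Behavior of the Negative Binomial Closure\\ for a Multi-Stage Queuing Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we study the negative binomial closure for the means and variances of a tandem of M/M/s queues with a common maximum processing rate $c$. Daneshvar, Barnard, Hauck, and Timofeyev showed that this ODE system is well-posed and keeps the moments realizable. We describe its long-time behavior for any number of stages and any number of servers at each stage. If the input rate never exceeds $c$, and its averages over windows of a fixed length stay away from $0$ and $c$, then any two solutions approach each other exponentially fast. In particular, a constant input in $(0,c)$ yields a unique, globally attracting equilibrium. For any periodic input with mean in $(0,c)$, every solution converges to a periodic solution. The bound $c$ on the peak input is sharp: for every $\varepsilon>0$, there is a periodic input with mean in $(0,c)$ and peak at most $(1+\varepsilon)c$ for which the closure has more than one periodic solution.
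\end{abstract}

\section{Introduction}

Moment closures replace a Markov chain by a few differential equations for its low-order moments. For queues with time-dependent input, they have been built from the negative binomial distribution \cite{RO79}, P\'olya distributions \cite{Clark81}, Gaussian expansions \cite{MP13}, and Poisson--Charlier expansions, for which error bounds are available \cite{EP14}. A closure is a nonlinear system, and it need not inherit the qualitative behavior of the chain (see, e.g., the numerical study \cite{SSG14}). One would like to know that its solutions remain physically meaningful and that, like a stable queue, they forget their initial state.

The first question was answered by Daneshvar, Barnard, Hauck, and Timofeyev \cite{DBHT23} for a model of information flow through the stages of a processor. They extended the closure of Rothkopf and Oren \cite{RO79} to a tandem of M/M/s queues. Their main results \cite[Theorems 7 and 8]{DBHT23} give existence and uniqueness of solutions for bounded Lipschitz input, and invariance of the domain $0\le\text{mean}\le\text{variance}$. A version for stage-dependent thresholds and piecewise continuous input bounded away from zero is stated in \cite[Theorem 10]{DBHT23}. These results do not say whether solutions are bounded or how they behave for large times.

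The second question has been studied for related models. The fluid limit of a periodic queue with abandonment has a unique attracting periodic solution \cite{Puh08}, and so does the periodically driven mean-field closure of the exclusion process \cite{MST14}. For higher-order closures of the exclusion process, invariance of the state space was proved recently in \cite{PGKM26}, where global stability and uniqueness of the equilibrium are left open. We are not aware of any global stability result for the negative binomial closure.

In this paper, we answer the second question for the closure of \cite{DBHT23}, with any number of stages and any thresholds. Let $c_0(t)$ be the input rate and $c$ the maximum processing rate of each stage. We first extend global well-posedness to all nonnegative, locally integrable inputs (Theorem \ref{th:wp}). The main results are the following.
\begin{itemize}
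\item If $c_0(t)\le c$ and the averages of $c_0$ over windows of a fixed length stay away from $0$ and $c$, then the closure forgets its initial state exponentially fast. Within this class of inputs, solutions depend continuously on the input, uniformly in time (Theorem \ref{th:main}).
\item If $c_0$ is periodic with positive mean, then every solution converges to a periodic solution when the mean is less than $c$, and every solution is unbounded otherwise. In the first case, the limit is unique if $c_0(t)\le c$ (Theorem \ref{th:periodic}).
\item For every $\varepsilon>0$, uniqueness fails for some periodic input with mean in $(0,c)$ and $c_0(t)\le(1+\varepsilon)c$ (Theorem \ref{th:sharp}). This multiplicity is an artifact of the closure.
\end{itemize}

The proofs use invariant cone fields and Lyapunov functions for the linearized equations, in the sense of Forni and Sepulchre \cite{FS14,FS16}. Convergence under periodic input adapts the eventual monotonicity argument of de Mottoni and Schiaffino \cite{dMS81}. The new ingredients are monotonicity properties of the negative binomial ansatz (Lemma \ref{lem:mono}), the explicit cones and the dissipation identity \eqref{eq:Vdot} that exploit them, and the construction in Theorem \ref{th:sharp}.

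Section \ref{sec2} recalls the model and its closure. In Section \ref{sec3}, we analyze a single stage with a given inflow, and in Section \ref{sec4}, we pass to the full multi-stage system. Section \ref{sec5} constructs inputs with several periodic solutions, and Section \ref{sec6} contains concluding remarks. An inequality needed in Section \ref{sec3} is proved in the Appendix.

\section{Model for the Flow of Information}
\label{sec2}

\subsection{The Multi-Stage Queue}

The stochastic model of \cite{DBHT23} has $N$ stages, and stage $k$ holds $\sigma_k(t)\in\{0,1,2,\dots\}$ units of data. Units enter the first stage at rate $c_0(t)\ge0$. One unit moves from stage $k$ to stage $k+1$, or leaves the system if $k=N$, at rate $c\,v_k(\sigma_k)$. Here $c>0$, and
\begin{equation}
v_k(n)=\min\{n/\sigma_*^{(k)},\,1\}
\end{equation}
is the throttling function. The integer threshold $\sigma_*^{(k)}\ge1$ is the number of servers at stage $k$. Throughout the paper, $N$, $c$, and the thresholds are fixed but arbitrary.

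\subsection{Deterministic Closure}

Let $D=\{(\rho,\eta):0\le\rho\le\eta\}$. To $(\rho,\eta)\in D$ we associate a negative binomial random variable $X$ with mean $\rho$ and variance $\eta$. On the boundary of $D$, the variable $X$ is Poisson if $\eta=\rho$, and $X=0$ if $\rho=0$. Let $X_k$ correspond to $(\rho_k,\eta_k)$, and set
\[
m_k=\bE[v_k(X_k)],\qquad \Gamma_k=\Cov(X_k,v_k(X_k)),\qquad m_0=c_0(t)/c.
\]
The closure is the system
\begin{equation}
\label{eq:closure}
\frac{d\rho_k}{dt}=c\,(m_{k-1}-m_k),\qquad
\frac{d\eta_k}{dt}=c\,(m_{k-1}+m_k-2\Gamma_k),\qquad k=1,\dots,N.
\end{equation}
Writing the expectations as finite sums gives equations (40) and (41) of \cite{DBHT23}. We denote the full state by $\by=(\rho_k,\eta_k)_{k=1}^N\in D^N$. Solutions are locally absolutely continuous and satisfy the equations almost everywhere.

The long-time results use the following condition on the input: there are $T_0>0$ and $0<\alpha\le\bar\alpha<1$ such that
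\begin{equation}
\label{eq:A}
\alpha\,c\le\frac1{T_0}\int_t^{t+T_0}c_0(t')\,dt'\le\bar\alpha\,c\qquad\text{for all }t\ge0.
\end{equation}
It holds for every periodic input with mean in $(0,c)$.

\section{Analysis of a Single Stage}
\label{sec3}

In all proofs, we rescale time so that $c=1$. We fix one stage, drop its index, and write $s$ for its threshold. In place of $\eta$ we use the excess variance $w=\eta-\rho$. The state $u=(\rho,w)$ then lies in $Q=[0,\infty)^2$ and satisfies
\begin{equation}
\label{eq:stage}
\rho'=\lambda(t)-m(\rho,w),\qquad w'=2G(\rho,w),\qquad G:=m-\Gamma .
\end{equation}
The inflow $\lambda$ is $c_0$ at the first stage and $m_{k-1}$ at stage $k\ge2$. Subscripts $\rho$ and $w$ denote partial derivatives in these coordinates.

\subsection{Preliminary Results}

On $Q_+=\{(\rho,w)\in Q:\rho>0\}$, put $\theta=w/\rho$ and $r=\rho^2/w\in(0,\infty]$. The generating function of $X$ is
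\begin{equation}
\label{eq:pgf}
\bE[\zeta^X]=\big(1+\theta(1-\zeta)\big)^{-r}
=\exp\Big(-\rho\int_0^1\frac{(1-\zeta)\,da}{1+a\theta(1-\zeta)}\Big),
\end{equation}
where the last expression also covers $\theta=0$. The probabilities $P_n=\Pr[X=n]$ are positive and satisfy
\begin{equation}
\label{eq:ratio}
\frac{P_{n+1}}{P_n}=\frac{\rho+\theta n}{(1+\theta)(n+1)}.
\end{equation}
In particular, $0<m<1$ on $Q_+$, while $m=G=0$ when $\rho=0$.

\begin{lemma}
\label{lem:bounds}
The following hold on $Q_+$.
\begin{enumerate}[label=(\roman*)]
\item $\Gamma=(1+\theta)\,\bE[v(X)\one_{X\le s}]>0$. Hence $G<m$, and $G(\rho,0)=\Pr[X>s]>0$.
\item $m\le G+\rho(1-m)\le s$.
\item $m\le\rho$ and $m\sqrt{w}\le\rho^{3/2}$.
\item Let $r_0\in(0,\infty)$. If $r\ge r_0$, then $1-m\le2^s(1+\rho/(2r_0))^{-r_0}$. If $r\le r_0$, then $1-m\ge(1+\rho/r_0)^{-r_0}$.
\item There is $L_0=L_0(s)$ such that $G\ge1/2$ whenever $\rho\ge L_0$ and $w\le\rho^2/2$.
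\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:ratio}, $(1+\theta)\bE[Xv(X-1)]=\bE[(\rho+\theta X)v(X)]$. Therefore
\[
\Gamma=\bE[(X-\rho)v(X)]=(1+\theta)\,\bE\big[X\,(v(X)-v(X-1))\big],
\]
which gives (i). We also have
\begin{equation}
\label{eq:Gamma2}
\Gamma=\bE[(\rho-X)(1-v(X))],
\end{equation}
so that $G+\rho(1-m)=\bE[v(X)+X(1-v(X))]$. The random variable on the right lies between $v(X)$ and $s$, which gives (ii). Part (iii) follows from
\[
m\le1-P_0\le-\log P_0=\rho\,\frac{\log(1+\theta)}{\theta}\le\frac{\rho}{\sqrt{1+\theta}} .
\]
For (iv), use $P_0\le1-m\le\Pr[X<s]\le2^s\bE[2^{-X}]$, formula \eqref{eq:pgf}, and the fact that $(1+x/r)^r$ increases with $r$ for $x>0$. Finally, (ii) gives $G\ge1-(1+\rho)(1-m)$, so (v) follows from (iv) with $r_0=2$.
\end{proof}

\begin{lemma}
\label{lem:reg}
The functions $m$ and $G$ are locally Lipschitz on $Q$ and extend smoothly to an open neighborhood of $Q_+$. Moreover, $m_w<0<m_\rho$ on $Q_+$.
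\end{lemma}

\begin{proof}
Both $m$ and $G+\rho(1-m)$ have the form $\bE[g(X)]$ with $g(n)$ constant for $n\ge s$. Such an expectation is an affine function of $P_0,\dots,P_{s-1}$, which are smooth for $\rho>0$, $\theta>-1$ by \eqref{eq:pgf} and \eqref{eq:ratio}.

Let $Y_a$ and $\tilde Y_a$ be geometric variables with generating function $(1+a\theta(1-\zeta))^{-1}$, independent of each other and of $X$. Write $\Delta g(n)=g(n+1)-g(n)$. Differentiating \eqref{eq:pgf} and comparing coefficients gives
\begin{subequations}
\label{eq:derivs}
\begin{align}
\p_\rho\bE[g(X)]&=\int_0^1\bE\big[2\Delta g(X+Y_a)-\Delta g(X+Y_a+\tilde Y_a)\big]\,da,\\
\p_w\bE[g(X)]&=\int_0^1a\,\bE\big[\Delta^2g(X+Y_a+\tilde Y_a)\big]\,da.
\end{align}
\end{subequations}
These derivatives are bounded on the convex set $Q_+$. Since $P_0\ge1-\rho$, the function $\bE[g(X)]$ is continuous up to $\rho=0$, and so it is Lipschitz on $Q$. The signs of $m_\rho$ and $m_w$ follow from \eqref{eq:derivs}, because $\Delta v(n)=s^{-1}\one_{n<s}$ is nonincreasing and $\Delta^2v(n)=-s^{-1}\one_{n=s-1}$.
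\end{proof}

The analysis rests on two ratios, both smooth on $Q_+$:
\begin{equation}
\label{eq:hgamma}
h=\frac Gm=1-\frac\Gamma m,\qquad \gamma=\frac{1-G}{1-m}=1+\frac{\Gamma}{1-m}.
\end{equation}

\begin{lemma}
\label{lem:mono}
On $Q_+$, we have $\gamma_\rho>0$, $\gamma_w\ge0$, and $h_\rho\ge0$. If $w>0$, then $h_\rho>0$.
\end{lemma}

\begin{proof}
We work in the region $w>0$. The inequalities $\gamma_w\ge0$, $h_\rho\ge0$, and the lower bound \eqref{eq:psirho} below then extend to $w=0$ by continuity. Let $\psi=\gamma-1>0$, and define the weighted means
\[
z_0=\frac{\bE[X\one_{X\le s}]}{\Pr[X\le s]},\qquad z_1=\frac{\bE[X(s-X)_+]}{\bE[(s-X)_+]}.
\]
Since $s(1-m)=\bE[(s-X)_+]$, Lemma \ref{lem:bounds}(i) and \eqref{eq:Gamma2} give two expressions for $\psi$:
\begin{equation}
\label{eq:psi}
\psi=(1+\theta)\frac{z_0}{s-z_0}=\rho-z_1 .
\end{equation}
By Proposition \ref{prop:app} in the Appendix, $z_0$ and $z_1$ are nonincreasing in $w$. The second expression thus bounds $\psi_w$ from below, and the first bounds it from above:
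\begin{equation}
\label{eq:psiw}
0\le w\,\psi_w\le\frac{\theta}{1+\theta}\,\psi .
\end{equation}
In particular, $\gamma_w\ge0$. Since $h=1-\psi(1-m)/m$ and $m_w<0$, it also follows that $h_w<0$.

Next we increase $\rho$ with $\theta$ fixed, that is, we move along the vector field $\rho\,\p_\rho+w\,\p_w$. By \eqref{eq:ratio}, this multiplies $P_n$ by an increasing function of $n$. By Chebyshev's covariance inequality, a ratio $\bE[g(X)W(X)]/\bE[W(X)]$ with $W\ge0$ and $g$ nonincreasing therefore does not increase. We apply this twice.

First, take $W=v$ and $g(n)=\one_{n\le s}$. By Lemma \ref{lem:bounds}(i), $\Gamma/m$ does not increase. Hence $\rho h_\rho\ge-wh_w>0$.

Second, differentiating \eqref{eq:pgf} in $\zeta$ shows that $\bE[Xf(X)]=\rho\,\bE[f(X+1+Y_1)]$ for bounded $f$, where the law of $Y_1$ depends only on $\theta$. Thus $z_1/\rho$ is a ratio of the above form, with $W(n)=(s-n)_+$ and
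\[
g(n)=\bE\Big[\Big(1-\frac{1+Y_1}{s-n}\Big)_+\Big]\quad\text{for }n<s,\qquad g(n)=0\quad\text{for }n\ge s.
\]
So $\psi/\rho=1-z_1/\rho$ does not decrease, which means that $\rho\psi_\rho+w\psi_w\ge\psi$. Together with \eqref{eq:psiw}, this yields
\begin{equation}
\label{eq:psirho}
\rho\,\gamma_\rho=\rho\,\psi_\rho\ge\frac{\psi}{1+\theta}>0,
\end{equation}
and the proof is complete.
\end{proof}

\subsection{Existence of Global Solutions and Uniform Bounds}

The first theorem uses the projection device of \cite{DBHT23}.

\begin{theorem}
\label{th:wp}
Let $c_0\ge0$ be locally integrable. For every $\by(0)\in D^N$, the system \eqref{eq:closure} has a unique solution $\by\colon[0,\infty)\to D^N$.
\end{theorem}

\begin{proof}
Consider \eqref{eq:stage} with a locally integrable $\lambda\ge0$, and extend it to $\R^2$ by evaluating $m$ and $G$ at $(\rho_+,w_+)$. The extension is locally Lipschitz in $u$, so Carath\'eodory's theorem gives a unique maximal solution. If $\rho<0$, then $\rho'=\lambda\ge0$. If $w<0$, then $w'=2G(\rho_+,0)\ge0$. Hence a solution that starts in $Q$ stays there. Since $\rho'\le\lambda$ and $w'\le2$, it exists for all time. Its outflow $m(u(t))$ is continuous and nonnegative, so the result follows by induction on the stage.
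\end{proof}

By Lemma \ref{lem:bounds}(iii), $\rho'\ge\lambda-\rho$. In particular, $Q_+$ is also forward invariant.

\begin{lemma}
\label{lem:absorb}
Let $\lambda\ge0$ satisfy \eqref{eq:A}. There are compact rectangles $K\subset K'\subset Q_+$, depending only on $s,T_0,\alpha,\bar\alpha$, with the following properties. Every solution of \eqref{eq:stage} stays in $K$ after a time that depends only on these constants and on a bound for $u(0)$. Every solution with $u(0)\in K$ stays in $K'$.
\end{lemma}

\begin{proof}
Let $\bar\lambda(t)\in[\alpha,\bar\alpha]$ be the average of $\lambda$ over $[t,t+T_0]$, and set
\[
\xi(t)=\rho(t)+\frac1{T_0}\int_t^{t+T_0}(t+T_0-t')\,\lambda(t')\,dt'.
\]
Then $\rho\le\xi\le\rho+T_0$ and $\xi'=\bar\lambda-m$. With $L=(s+T_0+1)/(1-\bar\alpha)$, Lemma \ref{lem:bounds}(ii) gives
\[
(w+\xi^2)'\le2(G-\rho m)+2\bar\alpha\xi\le2(s+T_0)-2(1-\bar\alpha)\xi=-2+2(1-\bar\alpha)(L-\xi).
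\]
Define
\[
H=w+\xi^2+\frac{2(1-\bar\alpha)}{\alpha}\,(L-\xi)_+^2 .
\]
If $\xi\ge L$, then $H'\le-2$. If $\xi<L$ and $m\le\alpha/2$, then $\xi'\ge\alpha/2$, and again $H'\le-2$. When $\xi<L$ and $H$ is large, $w$ is large, so that $m\le\alpha/2$ by Lemma \ref{lem:bounds}(iii). Hence there is a constant $H_*$ such that
\[
H(t)\le\max\{H_*,\,H(0)-2t\}.
\]
This bounds $\rho$ and $w$ from above. From $\rho'\ge\lambda-\rho$ we obtain $\rho(t)\ge e^{-t}\rho(0)$ for all $t$, and $\rho(t)\ge\alpha T_0e^{-T_0}$ for $t\ge T_0$. Both claims follow.
\end{proof}

\subsection{Invariance of Cones}

Let $u(t)$ be a solution of \eqref{eq:stage} in $Q_+$. For a perturbation $(p,q)$ of $(\rho,w)$ and a function $f$, write $\delta f=f_\rho p+f_wq$. The linearized equations are
\begin{equation}
\label{eq:lin}
p'=-\delta m,\qquad q'=2\,\delta G .
\end{equation}
For $j\in\{0,1\}$, let $\mu_j$ be the slope of the vector field \eqref{eq:stage} with inflow $\lambda=j$, and let $q_j$ measure the perturbation relative to that slope:
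\[
\mu_j=\frac{2G}{j-m},\qquad q_j=q-\mu_jp .
\]
We define the cones
\[
\mathcal C_0(u)=\{(p,q):p\ge0,\ q_0\ge0\},\qquad
\mathcal C_1(u)=\{(p,q):p\ge0,\ q_0\ge0,\ q_1\ge0\}.
\]

\begin{lemma}
\label{lem:cones}
If $\lambda\ge0$, then a solution of \eqref{eq:lin} that lies in $\mathcal C_0(u(t))$ at some time does so at all later times. If $0\le\lambda\le1$, then the same holds for $\mathcal C_1$.
\end{lemma}

\begin{proof}
From $2G=(j-m)\mu_j$ we get $q'=(j-m)\,\delta\mu_j+\mu_jp'$. Hence $q_j'=(j-m)\,\delta\mu_j-\mu_j'p$, where
$\mu_j'=(\lambda-m)\p_\rho\mu_j+(j-m)\mu_j\p_w\mu_j$. Thus \eqref{eq:lin} becomes
\begin{equation}
\label{eq:qj}
p'=-(m_\rho+\mu_jm_w)\,p+|m_w|\,q_j,\qquad
q_j'=(j-\lambda)(\p_\rho\mu_j)\,p+(j-m)(\p_w\mu_j)\,q_j .
\end{equation}
For $j=0$, we have $\mu_0=-2h$, so the off-diagonal coefficients are $|m_w|$ and $2\lambda h_\rho$. They are nonnegative by Lemma \ref{lem:mono}, and therefore the quadrant $p,q_0\ge0$ is forward invariant.

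Now let $\lambda\le1$, and start in $\mathcal C_1$. We already know that $p,q_0\ge0$ at all later times. Suppose that $q_1(t_1)=0$ and $q_1<0$ on $(t_1,t_2]$. Since $q_1=q_0-2Gp/(m(1-m))$, we must have $G>0$ on this interval. Then $\mu_1=2h\,m/(1-m)$ satisfies $\p_\rho\mu_1\ge0$ there, by Lemmas \ref{lem:reg} and \ref{lem:mono}. So \eqref{eq:qj} gives $q_1'\ge(1-m)(\p_w\mu_1)q_1$, and hence $q_1\ge0$ on $[t_1,t_2]$. This is a contradiction.
\end{proof}

The larger cone defines a comparison relation that is valid for every inflow.

\begin{definition}
For $u,\tilde u\in Q_+$, we write $u\preceq\tilde u$ if there is a piecewise $C^1$ path in $Q_+$ from $u$ to $\tilde u$ whose tangent lies in $\mathcal C_0$ at each point.
\end{definition}

\begin{lemma}
\label{lem:order}
The relation $\preceq$ is reflexive and transitive. For $u=(\rho,w)$ and $\tilde u=(\tilde\rho,\tilde w)$ in $Q_+$, it has the following properties.
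\begin{enumerate}[label=(\roman*)]
\item If $u\preceq\tilde u$, then $\rho\le\tilde\rho$ and $w+2\rho\le\tilde w+2\tilde\rho$.
\item If $\rho\le\tilde\rho$, $w\le\tilde w$, and either $\rho=\tilde\rho$ or $G(u)\ge0$, then $u\preceq\tilde u$.
\item If two solutions of \eqref{eq:stage} with the same inflow $\lambda\ge0$ satisfy $u(t)\preceq\tilde u(t)$ at some time, then they do so at all later times.
\end{enumerate}
\end{lemma}

\begin{proof}
Constant paths and concatenation give reflexivity and transitivity. Part (i) holds because $\mu_0=-2h\ge-2$. For (ii), move horizontally and then vertically. Upward vertical vectors always lie in $\mathcal C_0$, and if $G(u)\ge0$, then $\mu_0\le0$ on the horizontal segment because $h_\rho\ge0$. For (iii), the solution map is $C^1$, and its derivative is given by \eqref{eq:lin}. By Lemma \ref{lem:cones}, it takes admissible paths to admissible paths.
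\end{proof}

\subsection{Exponential Loss of Memory}

\begin{proposition}
\label{prop:single}
Let $u,\tilde u$ solve \eqref{eq:stage} in $Q$ with measurable inflows $\lambda,\tilde\lambda\colon[0,\infty)\to[0,1]$, both of which satisfy the inequalities in \eqref{eq:A} for $t\ge t_1$. Then, for all $t\ge0$,
\begin{equation}
\label{eq:single}
|u(t)-\tilde u(t)|\le Ce^{-\kappa t}|u(0)-\tilde u(0)|+C\int_0^te^{-\kappa(t-t')}|\lambda(t')-\tilde\lambda(t')|\,dt'.
\end{equation}
Here $\kappa>0$ depends only on $s,T_0,\alpha,\bar\alpha$, while $C$ also depends on $t_1$ and on a bound for the initial states.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:absorb}, both solutions lie in $K$ at a time $t_2\ge t_1$ that depends on the same quantities as $C$. On $[0,t_2]$, the estimate follows from Lemma \ref{lem:reg} and Gronwall's inequality. For $\nu\in[0,1]$, let $u^\nu$ be the solution on $[t_2,\infty)$ with inflow $\lambda^\nu=(1-\nu)\lambda+\nu\tilde\lambda$ and with $u^\nu(t_2)=(1-\nu)u(t_2)+\nu\tilde u(t_2)\in K$. All these solutions stay in $K'$.

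We claim that the propagator $M^\nu(t,t')$ of \eqref{eq:lin} along $u^\nu$ satisfies
\begin{equation}
\label{eq:prop}
\|M^\nu(t,t')\|\le Ce^{-\kappa(t-t')},\qquad t\ge t'\ge t_2,
\end{equation}
with constants that depend only on $s,T_0,\alpha,\bar\alpha$. The derivative $\p_\nu u^\nu$ solves \eqref{eq:lin} with the added source $(\tilde\lambda-\lambda,0)$. So \eqref{eq:single} follows from \eqref{eq:prop} by variation of constants and integration in $\nu$.

To prove \eqref{eq:prop}, let $(p,q)$ solve \eqref{eq:lin} along $u^\nu$, and set
\[
V=q+2\gamma p .
\]
By \eqref{eq:hgamma}, $G=1-\gamma(1-m)$, and so $\delta G-\gamma\,\delta m=-(1-m)\,\delta\gamma$. Thus $V'=-2(1-m)\,\delta\gamma+2\gamma'p$, where $\gamma'=(\lambda^\nu-m)\gamma_\rho+2G\gamma_w$. Collecting terms gives the identity
\begin{equation}
\label{eq:Vdot}
V'=-2(1-\lambda^\nu)\,\gamma_\rho\,p-2(1-m)\,\gamma_w\,q_1 .
\end{equation}

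Suppose first that $(p,q)\in\mathcal C_1$ at time $t'$, and hence at all later times. Since $\mu_0\mu_1\le0$, we have $q\ge0$, so $V$ is comparable to $|(p,q)|$ on $K'$. By \eqref{eq:Vdot} and Lemma \ref{lem:mono}, $V$ is nonincreasing. Moreover,
\[
p'=-(m_\rho+2\gamma|m_w|)\,p+|m_w|\,V\ge-a_1p+a_2V,
\]
where $a_1,a_2>0$ depend only on $s$ and $K'$. Integrating over $[t-1,t]$ and using the monotonicity of $V$, we find that $p(t)\ge a_2e^{-a_1}V(t)$ for $t\ge t'+1$. Since $\gamma_\rho$ has a positive minimum on $K'$, identity \eqref{eq:Vdot} now gives
\[
V'\le-a_3(1-\lambda^\nu)V\qquad\text{for }t\ge t'+1,
\]
with $a_3>0$ depending only on $s$ and $K'$. The function $1-\lambda^\nu$ is nonnegative, and its integral over each window of length $T_0$ is at least $(1-\bar\alpha)T_0$. Therefore $V(t)\le Ce^{-\kappa(t-t')}V(t')$ with $\kappa=a_3(1-\bar\alpha)$.

Finally, let $\bar\mu$ be an upper bound for $\mu_0$ and $\mu_1$ on $K'$. The vectors $(0,1)$ and $(1,\bar\mu)$ form a basis of $\R^2$ and lie in $\mathcal C_1$ at every point of $K'$. Hence \eqref{eq:prop} follows by linearity.
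\end{proof}

\section{General Multi-Stage Queue}
\label{sec4}

The outflow of a stage is always less than $c$, so only the first stage can be overloaded. This allows us to apply Proposition \ref{prop:single} stage by stage.

\begin{theorem}
\label{th:main}
Let $c_0$ and $\tilde c_0$ be measurable inputs with values in $[0,c]$ that satisfy \eqref{eq:A}. Let $\by$ and $\tilde\by$ be corresponding solutions of \eqref{eq:closure} in $D^N$. Then, for all $t\ge0$,
\begin{equation}
\label{eq:main}
|\by(t)-\tilde\by(t)|\le Ce^{-\kappa t}|\by(0)-\tilde\by(0)|+C\int_0^te^{-\kappa(t-t')}|c_0(t')-\tilde c_0(t')|\,dt'.
\end{equation}
The rate $\kappa>0$ depends only on $N$, $c$, the thresholds, and the constants in \eqref{eq:A}. The constant $C$ also depends on a bound for the initial states.
\end{theorem}

\begin{proof}
Proposition \ref{prop:single} applies to the first stage. Suppose that its hypotheses hold at stage $k$, with $T_0,\alpha,\bar\alpha$ independent of the initial states. By Lemma \ref{lem:absorb}, after a time controlled by the bound on the initial states, $u_k$ and $\tilde u_k$ stay in a fixed compact set $K\subset Q_+$. Their outflows always lie in $[0,1]$, and from that time on they lie between $\min_Km_k>0$ and $\max_Km_k<1$. So the hypotheses hold in the same sense at stage $k+1$. By Lemma \ref{lem:reg}, the two outflows differ by at most $C|u_k-\tilde u_k|$.

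We now substitute the estimate for stage $k$ into \eqref{eq:single} for stage $k+1$. The convolution of two decaying exponentials is bounded by a multiple of an exponential with any rate smaller than both. Hence \eqref{eq:main} follows by induction.
\end{proof}

In the next theorem, the input may exceed $c$ during part of the period.

\begin{theorem}
\label{th:periodic}
Let $c_0\ge0$ be locally integrable and $T$-periodic, with mean $\bar c_0>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\bar c_0\ge c$, then every solution of \eqref{eq:closure} is unbounded.
\item If $\bar c_0<c$, then for every solution $\by$ there is a $T$-periodic solution $\bar\by$ such that $\by(t)-\bar\by(t)\to0$ as $t\to\infty$.
\item If $\bar c_0<c$ and $c_0(t)\le c$ for all $t$, then the $T$-periodic solution is unique and the convergence is exponential. In particular, for a constant input $c_0\in(0,c)$ there is a unique equilibrium in $D^N$, and it attracts every solution exponentially fast.
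\end{enumerate}
\end{theorem}

\begin{proof}
(i) Along a bounded solution, $\sup_t m_1<1$. Then $\rho_1$ increases by at least a fixed positive amount in each period, which is a contradiction.

(ii) Consider the first stage. By Lemma \ref{lem:absorb}, $u(t)\in K$ for large $t$. We claim that $\rho(t+T)-\rho(t)$ is eventually nonnegative or eventually nonpositive. This is clear if it has no zeros for large $t$. If it vanishes at a large time $t_1$, then $u(t_1)$ and $u(t_1+T)$ are comparable by Lemma \ref{lem:order}(ii). Since $u(\cdot)$ and $u(\cdot+T)$ solve the same equation, the claim follows from Lemma \ref{lem:order}(iii) and (i).

Consequently, for every $t\ge0$, the bounded sequence $\rho(t+nT)$ is eventually monotone and has a limit $\bar\rho(t)>0$. Take two limit points of the sequence $u(nT)$. By continuous dependence, the solutions that start from them have the form $(\bar\rho,w^1)$ and $(\bar\rho,w^2)$. The equation for $\rho$ gives $m(\bar\rho,w^1)=m(\bar\rho,w^2)$, and so $w^1=w^2$ because $m_w<0$. Hence $u(nT)$ converges. Its limit is a fixed point of the period map, and $u$ is asymptotic to the corresponding periodic solution, which lies in $Q_+$.

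Now suppose that $u_k$ is asymptotic to a $T$-periodic function $\bar u_k$ with values in $Q_+$. The outflow $m_k(\bar u_k(t))$ is periodic and takes values in a compact subset of $(0,1)$. By the argument just given, stage $k+1$ has a $T$-periodic solution $\bar u_{k+1}$ in $Q_+$ for this inflow. The actual inflow $m_k(u_k(t))$ differs from it by a quantity that tends to zero. Proposition \ref{prop:single} then gives $u_{k+1}-\bar u_{k+1}\to0$, and (ii) follows by induction.

(iii) Apply Theorem \ref{th:main} with $\tilde c_0=c_0$ and with $\tilde\by$ a periodic solution from (ii). If the input is constant, then every time shift of the unique $T$-periodic solution is again a $T$-periodic solution. So this solution is an equilibrium.
\end{proof}

\section{Piecewise-Constant Input Rate with Overload}
\label{sec5}

We now show that the condition $c_0(t)\le c$ cannot be replaced by $c_0(t)\le(1+\varepsilon)c$ in Theorem \ref{th:main} or in Theorem \ref{th:periodic}(iii). The cause is that the closure needs more than linear time to recover from a large equilibrium backlog. A bounded amount of extra input can therefore delay the recovery by an arbitrarily long time.

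We again consider a single stage with $c=1$. Let $\Phi^\lambda_t$ be the flow of \eqref{eq:stage} with constant inflow $\lambda$, and write $\Phi_t=\Phi^{1/2}_t$. For $0<\beta\le1/2$, let $e_\beta=(\rho_\beta,w_\beta)$ be the equilibrium for $\lambda=1-\beta$, given by Theorem \ref{th:periodic}. The first lemma makes the slow recovery precise.

\begin{lemma}
\label{lem:slow}
For all sufficiently small $\beta$,
\begin{equation}
\label{eq:ebeta}
\frac1{2\beta}\le\rho_\beta\le\frac s\beta,\qquad \frac{\rho_\beta^2}{2}\le w_\beta\le2\rho_\beta^2 .
\end{equation}
Moreover, for each $M>0$, the $w$-component of $\Phi_{M/\beta}\,e_\beta$ is at least $1/(16\beta^2)$ for all sufficiently small $\beta$.
\end{lemma}

\begin{proof}
At $e_\beta$ we have $G=0$ and $1-m=\beta$. The bounds on $\rho_\beta$ follow from Lemma \ref{lem:bounds}(ii), and the lower bound on $w_\beta$ follows from Lemma \ref{lem:bounds}(v). If $w_\beta>2\rho_\beta^2$, then Lemma \ref{lem:bounds}(iv) with $r_0=1/2$ gives $\beta\ge(1+2s/\beta)^{-1/2}$, which is false for small $\beta$.

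Now follow $\Phi_te_\beta$ for $0\le t\le M/\beta$. Since $\rho'\le1$ and $w'\le2$, we have $\rho\le(s+M)/\beta$ and, for small $\beta$, $w\le3s^2/\beta^2$. Let $b=1/(32M)$. We claim that
\[
\rho(1-m)\le b/\beta
\]
on the whole time interval if $\beta$ is small. This is obvious when $\rho\le b/\beta$. When $\rho\ge b/\beta$, we have $r\ge r_0:=b^2/(3s^2)$, so that
\[
1-m\le2^s\Big(1+\frac{b}{2r_0\beta}\Big)^{-r_0}\le\frac{b}{s+M}
\]
for small $\beta$, and the claim follows. By Lemma \ref{lem:bounds}(ii), $w'\ge-2\rho(1-m)\ge-2b/\beta$. Since $w_\beta\ge1/(8\beta^2)$, we conclude that $w(M/\beta)\ge(1/8-2bM)/\beta^2=1/(16\beta^2)$.
\end{proof}

The next lemma shows that an overload of length $O(1/\beta)$, followed by a long phase with inflow $1-\beta$, carries the state above $e_{\beta/2}$.

\begin{lemma}
\label{lem:build}
Fix $\varepsilon>0$, and set $n_\beta=\lceil12s^2/(\varepsilon\beta)\rceil$ and $S_\beta=8s^2/\beta^2$. For all sufficiently small $\beta$ and all $u\in Q_+$,
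\[
e_{\beta/2}\preceq\Phi^{1-\beta}_{S_\beta}\,\Phi^{1+\varepsilon}_{n_\beta}\,u .
\]
\end{lemma}

\begin{proof}
We have $\rho'\ge\varepsilon$ in the first phase and $\rho'\ge-\beta$ in the second. Hence $\rho\ge\varepsilon n_\beta-\beta S_\beta\ge4s/\beta$ throughout the second phase, and in particular $\rho^2/2\ge S_\beta$. By Lemma \ref{lem:bounds}(v), $w'\ge1$ in that phase whenever $w\le S_\beta$. So the final state satisfies $\rho\ge4s/\beta$ and $w\ge S_\beta$. By \eqref{eq:ebeta}, $\rho_{\beta/2}\le2s/\beta$ and $w_{\beta/2}\le S_\beta$. Since $G(e_{\beta/2})=0$, Lemma \ref{lem:order}(ii) applies.
\end{proof}

\begin{lemma}
\label{lem:large}
Let $B=(\rho_B,w_B)\in Q_+$ satisfy $G(B)\ge0$, and let $t_0=\max\{w_B,4\rho_B\}$. Then the set of $u\in Q_+$ for which $B\not\preceq\Phi_{t_0}u$ is bounded.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:order}(ii), it suffices to show that $\rho(t_0)\ge\rho_B$ and $w(t_0)\ge w_B$ when $|u(0)|$ is large. Let $L_1=t_0+\max\{L_0,\rho_B,\sqrt{2w_B}\}$. There are two cases.
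\begin{itemize}
\item{\bf Case 1: $\rho(0)\ge L_1$.} Then $\rho\ge L_1-t_0\ge\rho_B$ on $[0,t_0]$. By Lemma \ref{lem:bounds}(v), $w'\ge1$ whenever $w\le w_B$, and so $w(t_0)\ge w_B$.
\item{\bf Case 2: $\rho(0)<L_1$.} Then $\rho\le L_1+t_0$ and $w'\ge-2(L_1+t_0)$ on $[0,t_0]$. If $w(0)$ is large enough, then $w\ge w_B$ on this interval, and $m\le1/4$ by Lemma \ref{lem:bounds}(iii). Hence $\rho(t_0)\ge t_0/4\ge\rho_B$. \qedhere
\end{itemize}
\end{proof}

\begin{theorem}
\label{th:sharp}
Let $N$ and the thresholds be arbitrary, and let $\varepsilon>0$ and $R>0$. There are $T>0$ and a $T$-periodic, piecewise constant input with
\[
\frac c2\le c_0(t)\le(1+\varepsilon)c,\qquad \frac1T\int_0^Tc_0(t)\,dt<c,
\]
for which \eqref{eq:closure} has two $T$-periodic solutions whose values of $\rho_1(0)$ differ by at least $R$.
\end{theorem}

\begin{proof}
{\bf Step 1: two reference states.}
We work with the first stage. Let $e=e_{1/2}$. Then $G(e)=0$, so $\mu_0(e)=0$. By Lemma \ref{lem:bounds}(i), $w>0$ at every zero of $G$ in $Q_+$, so $h_\rho>0$ at every such point. Choose $a>0$ with $h_\rho(e)+a\,h_w(e)>0$, and a ball in $Q_+$ centered at $e$ on which $|\mu_0|<a/2$. Let $A=(\rho_A,w_A)\ne e$ be a point of this ball on the ray from $e$ in the direction $(1,a)$, so close to $e$ that $G(A)>0$. If $u$ is close enough to $e$, then the segment from $u$ to $A$ points to the right and has slope greater than $a/2$. Hence
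\begin{equation}
\label{eq:nbhd}
u\preceq A\qquad\text{for all $u$ in a neighborhood of $e$.}
\end{equation}

For integers $i\ge0$, set $U_i=\Phi^{1+\varepsilon}_iA$. Under the inflow $1+\varepsilon$, we have $h'=(1+\varepsilon-m)h_\rho>0$ whenever $h=0$. Thus $G(U_1)\ge0$. Let $B=(\rho_B,w_B)$ be the point $U_1+(R,0)$. Since $h_\rho\ge0$, and since $\rho$ increases under overload,
\begin{equation}
\label{eq:B}
G(B)\ge0,\qquad U_1\preceq B,\qquad \rho_B\ge\rho_A+R .
\end{equation}

\medskip\noindent{\bf Step 2: the recovery time.}
With $t_0$ as in Lemma \ref{lem:large}, define
\[
\tau(u)=\inf\{t\ge t_0:\ \Phi_{t'}u\preceq A\text{ for all }t'\ge t\},\qquad u\in Q_+ .
\]
By Theorem \ref{th:main}, $\Phi_tu\to e$ uniformly on bounded sets. So, by \eqref{eq:nbhd}, $\tau$ is bounded on bounded sets. By Lemma \ref{lem:order}, $u\preceq\tilde u$ implies $\tau(u)\le\tau(\tilde u)$. Let $t_*$ be an upper bound for $\tau$ on the bounded set in Lemma \ref{lem:large}. Applying that lemma to $\Phi_{t-t_0}u$ shows that
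\begin{equation}
\label{eq:lag}
t\ge t_0\ \text{ and }\ B\not\preceq\Phi_tu\quad\Longrightarrow\quad\tau(u)\le t+t_* .
\end{equation}
On the other hand, $u\preceq A$ implies $w\le w_A+2\rho_A$. So for each $M$, Lemma \ref{lem:slow} gives $\tau(e_\beta)\ge M/\beta$ for small $\beta$. That is,
\begin{equation}
\label{eq:superlinear}
\lim_{\beta\to0}\beta\,\tau(e_\beta)=\infty .
\end{equation}

\medskip\noindent{\bf Step 3: choice of the input.}
Write $\Psi_\beta=\Phi^{1-\beta}_{S_\beta}$, and consider the maps
\begin{equation}
\label{eq:Pi}
\Pi=\Phi_t\,\Psi_\beta\,\Phi^{1+\varepsilon}_i,\qquad 0<\beta\le\tfrac12,\quad i\in\{0,1,2,\dots\},\quad t\ge t_0 .
\end{equation}
Each of them is the period map of an input that equals $1+\varepsilon$, $1-\beta$, and $1/2$ on consecutive intervals of lengths $i$, $S_\beta$, and $t$. We claim that one of these maps satisfies
\begin{equation}
\label{eq:both}
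\Pi A\preceq A\qquad\text{and}\qquad B\preceq\Pi B .
\end{equation}

Suppose that none does. Fix $\beta$ and $i$, and take any $t>\tau(\Psi_\beta U_i)$. Then $\Pi A=\Phi_t\Psi_\beta U_i\preceq A$, and so $B\not\preceq\Pi B$. By \eqref{eq:B}, $\Phi_t\Psi_\beta U_{i+1}=\Pi U_1\preceq\Pi B$. Transitivity gives $B\not\preceq\Phi_t\Psi_\beta U_{i+1}$. We apply \eqref{eq:lag} and let $t$ decrease to $\tau(\Psi_\beta U_i)$, which yields
\[
\tau(\Psi_\beta U_{i+1})\le\tau(\Psi_\beta U_i)+t_* .
\]
Here $t_*$ does not depend on $\beta$ or $i$.

For small $\beta$, we have $A\preceq e_\beta$ by \eqref{eq:ebeta} and Lemma \ref{lem:order}(ii). Hence $\Psi_\beta U_0\preceq\Psi_\beta e_\beta=e_\beta$. Together with Lemma \ref{lem:build}, this gives
\[
\tau(e_{\beta/2})\le\tau(\Psi_\beta U_{n_\beta})\le\tau(\Psi_\beta U_0)+n_\beta t_*\le\tau(e_\beta)+\frac C\beta
\]
for all $\beta\le\beta_0$, where $\beta_0>0$ and $C$ are independent of $\beta$. Summing along the sequence $\beta_l=2^{-l}\beta_0$, we find that $\tau(e_{\beta_l})\le\tau(e_{\beta_0})+C/\beta_l$. This contradicts \eqref{eq:superlinear} and proves the claim.

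\medskip\noindent{\bf Step 4: the periodic solutions.}
Let $c_0$ be the periodic input whose period map satisfies \eqref{eq:both}, and let $T$ be its period. Along the solution that starts from $A$, we have $\rho(T)\le\rho(0)$, and hence $\int_0^Tc_0\,dt\le\int_0^Tm\,dt<T$. By \eqref{eq:both} and Lemma \ref{lem:order}, $\Pi^nA\preceq A$ and $B\preceq\Pi^nB$ for all $n$.

Start the first stage from $A$ or from $B$, and the other stages from any admissible states. By Theorem \ref{th:periodic}(ii), the two solutions converge to $T$-periodic solutions of \eqref{eq:closure}. The first limit has $\rho_1(0)\le\rho_A$, and the second has $\rho_1(0)\ge\rho_B\ge\rho_A+R$.
\end{proof}

\begin{remark}
Neither behavior requires special initial data. By Lemma \ref{lem:order}, $\rho_1(nT)\le\rho_A$ for all $n$ if the first stage starts near $e$. Likewise, $\rho_1(nT)\ge\rho_B$ for all $n$ if it starts anywhere in the quadrant $\rho\ge\rho_B$, $w\ge w_B$.
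\end{remark}

\begin{remark}
The stochastic queue has no such multiplicity; see \cite{HW84} for limit theorems for periodic queues. Indeed, two copies of $\sigma_1(t)$ with different initial values can be coupled so that they remain ordered and their difference never increases. They coincide once the larger one is empty, which happens almost surely for the inputs in Theorem \ref{th:sharp}.
\end{remark}

\section{Conclusions}
\label{sec6}

We have described the long-time behavior of the negative binomial closure of \cite{RO79,DBHT23} for any number of stages and any thresholds. For inputs that satisfy the averaging condition \eqref{eq:A} and never exceed the maximum processing rate, the closure forgets its initial state exponentially fast. For periodic inputs with mean in $(0,c)$, every solution settles into a periodic regime. However, there are such inputs, exceeding $c$ by an arbitrarily small amount, for which this regime depends on the initial state.

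Our results concern the closure itself and do not bound its error relative to the Markov chain. The rate $\kappa$ is not explicit, and we have not studied its dependence on $N$. The period in Theorem \ref{th:sharp} comes from an argument by contradiction and may be very long. It would be useful to know how long an overload must last before a second periodic solution appears.

\appendix

\section{Appendix}

The proof below is an application of the sign-change method of Karlin and Novikoff \cite{KN63}.

\begin{proposition}
\label{prop:app}
Let $W(n)=\one_{n\le s}$ or $W(n)=(s-n)_+$, and let $z=\bE[XW(X)]/\bE[W(X)]$. Then $\p_wz\le0$ for $\rho>0$ and $w>0$.
\end{proposition}

\begin{proof}
Let $\phi(n)=\p_w\log P_n$. By \eqref{eq:ratio},
\[
\phi(n+1)-\phi(n)=\frac1\rho\Big(\frac{n}{\rho+\theta n}-\frac1{1+\theta}\Big).
\]
This is bounded and increasing in $n$, so $\phi$ is convex and grows at most linearly. Since $P_n$ has geometric tails, we may differentiate $\sum P_n=1$ and $\sum nP_n=\rho$ in $w$, and we obtain $\bE[\phi(X)]=\bE[X\phi(X)]=0$.

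Set $\chi(n)=(n-z)W(n)$. Then $\bE[\chi(X)]=0$ and
\[
\p_wz=\frac{\bE[\phi(X)\chi(X)]}{\bE[W(X)]}.
\]
Let $b=\bE[X\chi(X)]/\eta=\bE[(X-z)^2W(X)]/\eta\ge0$. If $b=0$, then $\chi\equiv0$ and there is nothing to prove. Otherwise, define
\[
d(n)=b\,(n-\rho)-\chi(n).
\]
By construction, $\bE[d(X)]=\bE[Xd(X)]=0$ and $\bE[\phi(X)\chi(X)]=-\bE[\phi(X)d(X)]$.

For both choices of $W$, the function $d$ is convex on $\{0,\dots,s\}$, is increasing on $\{s,s+1,\dots\}$, and tends to infinity. (For $W=\one_{n\le s}$, monotonicity at $n=s$ uses $z\le s$.) Consider the set $I=\{n:d(n)<0\}$, which is finite and, since $\bE[d(X)]=0$, nonempty. Its part in $\{0,\dots,s\}$ is an interval. Its part in $\{s,s+1,\dots\}$ is either empty or an interval containing $s$. Hence $I$ is an interval of integers.

Since $\phi$ is convex, there is an affine function $\ell$ with $\phi\le\ell$ on $I$ and $\phi\ge\ell$ outside $I$. One can take the chord through the endpoints of $I$, or a supporting line if $I$ is a single point. Then $(\phi-\ell)\,d\ge0$ everywhere, and
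\[
\bE[\phi(X)d(X)]=\bE\big[(\phi(X)-\ell(X))\,d(X)\big]\ge0 .
\]
Therefore $\p_wz\le0$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{Clark81}
{\sc G.~M. Clark}, {\em Use of {P}olya distributions in approximate solutions to nonstationary {M/M/s} queues}, Communications of the ACM, 24 (1981), pp.~206--217.

\bibitem{DBHT23}
{\sc M.~Daneshvar, R.~C. Barnard, C.~Hauck, and I.~Timofeyev}, {\em Modeling information flow with a multi-stage queuing model}, arXiv:2308.02703, 2023.

\bibitem{dMS81}
{\sc P.~de~Mottoni and A.~Schiaffino}, {\em Competition systems with periodic coefficients: A geometric approach}, J. Math. Biol., 11 (1981), pp.~319--335.

\bibitem{EP14}
{\sc S.~Engblom and J.~Pender}, {\em Approximations for the moments of nonstationary and state dependent birth-death queues}, arXiv:1406.6164, 2014.

\bibitem{FS14}
{\sc F.~Forni and R.~Sepulchre}, {\em A differential {L}yapunov framework for contraction analysis}, IEEE Trans. Automat. Control, 59 (2014), pp.~614--628.

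\bibitem{FS16}
{\sc F.~Forni and R.~Sepulchre}, {\em Differentially positive systems}, IEEE Trans. Automat. Control, 61 (2016), pp.~346--359.

\bibitem{HW84}
{\sc D.~P. Heyman and W.~Whitt}, {\em The asymptotic behavior of queues with time-varying arrival rates}, J. Appl. Probab., 21 (1984), pp.~143--156.

\bibitem{KN63}
{\sc S.~Karlin and A.~Novikoff}, {\em Generalized convex inequalities}, Pacific J. Math., 13 (1963), pp.~1251--1279.

\bibitem{MST14}
{\sc M.~Margaliot, E.~D. Sontag, and T.~Tuller}, {\em Entrainment to periodic initiation and transition rates in a computational model for gene translation}, PLoS ONE, 9 (2014), p.~e96039.

\bibitem{MP13}
{\sc W.~A. Massey and J.~Pender}, {\em Gaussian skewness approximation for dynamic rate multi-server queues with abandonment}, Queueing Syst., 75 (2013), pp.~243--277.

\bibitem{PGKM26}
{\sc K.~Pioch, L.~Gr\"une, T.~Kriecherbauer, and M.~Margaliot}, {\em Structure preserving properties of higher order moment closures for {TASEP}}, arXiv:2604.15925, 2026.

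\bibitem{Puh08}
{\sc A.~A. Puhalskii}, {\em On the {$M_t/M_t/K_t+M_t$} queue in heavy traffic}, arXiv:0807.4621, 2008.

\bibitem{RO79}
{\sc M.~H. Rothkopf and S.~S. Oren}, {\em A closure approximation for the nonstationary {M/M/s} queue}, Management Science, 25 (1979), pp.~522--534.

\bibitem{SSG14}
{\sc D.~Schnoerr, G.~Sanguinetti, and R.~Grima}, {\em Validity conditions for moment closure approximations in stochastic chemical kinetics}, arXiv:1407.8316, 2014.

\end{thebibliography}

\end{document}
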